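# Nearly matching conditional bounds for joint replenishment and scheduling of equal-length jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Györgyi, Kis, Tamási and Békési combined joint replenishment with single machine scheduling, and gave dynamic programs for a fixed number $s$ of resources. We ask how far such algorithms can be improved when the $n$ jobs have equal length and the objective is the ordering cost plus the total weighted completion time. Under standard hypotheses, we determine the best exponent of $n$ up to an additive constant. It is $s$ for unit weights, under the Strong Exponential Time Hypothesis. It is $\omega s$ for integer data bounded by $n^8$, under the Clique Hypothesis, where $\omega$ is the exponent of matrix multiplication. It is $3s$ for arbitrary weights, under the Min-Weight Clique Hypothesis. The lower bounds hold for unit-time jobs and zero joint ordering cost. The weighted bounds use one resource per job, and the unweighted bound uses at most two. The upper bounds are unconditional and answer an open question of Györgyi et al. We also give a four-job instance on which their weighted dynamic program misses the optimum.

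## 1 Introduction

In the joint replenishment problem, demands for several item types arrive over time. An order has a fixed price whatever the quantity, so waiting saves orders but delays the demands. Györgyi et al. [8] added a machine to this model. A demand is now a job, which must be processed after the item types it needs, called resources, have been ordered.

The combined problem is NP-hard if the processing times are arbitrary, or if the number $s$ of resources is part of the input. This leaves equal processing times and fixed $s$. For this case the dynamic programs of [8] run in polynomial time, with a degree that grows with $s$. We study how fast the degree has to grow.

The answer depends on the weights. With unit weights, an algorithm needs to remember little more than the last order of each resource, and there are about $n^s$ possibilities for these. With weights, a backlog of light jobs is frozen while heavier jobs occupy the machine, and is resumed afterwards. The waiting jobs therefore behave like a stack. We show that this stack can carry out computations, and that the resulting cost is a factor of three in the exponent, assuming the Min-Weight Clique Hypothesis.

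Section 2 reviews related work, and Section 3 defines the problem and summarizes the results. Section 4 introduces an auxiliary flow problem. From it we derive the lower bounds for weighted jobs in Section 5, and for unit weights in Section 6. Section 7 contains the algorithms, and Section 8 concludes.

## 2 Literature review

Joint replenishment without a machine is strongly NP-hard (Arkin et al. [3]). For the model with a machine, Györgyi et al. [8] prove NP-hardness with unit-time jobs and unbounded $s$. For fixed $s$ they describe a dynamic program with at most $n^{3s+2}$ states for weighted unit-time jobs, each requiring one resource. They adapt it to unweighted jobs of equal length, and extend it to jobs requiring several resources by means of $2^s-1$ counters. They ask whether weighted jobs of equal length can be handled in polynomial time. The follow-up paper [7] treats an online problem with one resource. We know of no earlier lower bound on the exponent for fixed $s$.

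Without replenishments, Baptiste [5] schedules weighted jobs of equal length in polynomial time. His method splits a schedule at its lightest job, and our weighted algorithm is an extension of it.

Our reductions borrow three ideas. Splitting the variables of a formula into groups is as in Pătraşcu and Williams [12]. Checking a clique in three parts through a nested structure is due to Abboud et al. [1]. The closest result of this kind is by Balasubramanian et al. [4], who derive clique-based lower bounds for intersecting a pushdown automaton with finite automata. Finally, storing choices as flow values in a narrow network is known from hardness proofs for all-or-nothing flow [6, 10]. What is new here is the simulation of such a network, together with a stack, by replenishments and unit-time jobs. The simulation uses one resource per stored number, apart from three auxiliary resources.

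## 3 Problem statement and overview of the results

There are $n$ jobs, one machine, and resources $R_1,\dots,R_s$. Job $j$ has processing time $p$, release date $r_j\ge0$, weight $w_j>0$, and a non-empty set $R(j)$ of required resources. It is *ready* at time $t$ if every resource in $R(j)$ has been replenished in $[r_j,t]$. Only ready jobs may be started, and preemption is not allowed.

Replenishing a set of resources at one moment costs $K_0$, plus $K_i$ for each $R_i$ in the set. A *replenishment structure* $\mathcal Q$ lists all replenishments, and $c_{\mathcal Q}$ is their cost. We minimize $\sum w_jC_j+c_{\mathcal Q}$, where $C_j$ is the completion time of $j$. In the notation of [8], this is $1|jrp,s=const,p_j=p,r_j|\sum w_jC_j+c_{\mathcal Q}$.

The following example shows why weights cause difficulty.

**Example 1.** Let $s=1$, $p=1$ and $K_0+K_1=5$. Four jobs have release dates $0,1,2,3$ and weights $1,2,4,4$. The best cost for each feasible choice of replenishments at release dates is as follows.

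| Times | 0,1,2,3 | 1,2,3 | 0,2,3 | 0,1,3 | 2,3 | 1,3 | 0,3 | 3 |
|---|---|---|---|---|---|---|---|---|
| Cost | 53 | **52** | 54 | 56 | 54 | 53 | 59 | 60 |

With replenishments at 1 and 2, jobs 2 and 3 are completed by time 3, with weighted completion time 16. With replenishments at 0 and 2, jobs 1 and 3 are completed, with weighted completion time 13. These partial solutions agree in the number of completed jobs, the number of replenishments, and the time of the last replenishment. Algorithm DynProg_wjCj of [8] therefore gives them the same state and keeps only the second, losing the unique optimum. The polynomial solvability asserted in Theorem 5 of [8] is nevertheless true, by Theorem 3 below.

*Results of the paper.* We use three hypotheses.

- **SETH** [9]. We need only its consequence that for no $\varepsilon>0$ can CNF-SAT with $\nu$ variables be solved in $O^*(2^{(1-\varepsilon)\nu})$ time. Here $O^*$ hides factors polynomial in the size of the formula.
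- **Clique Hypothesis** (see [1]). For no fixed $\kappa\ge3$ and $\varepsilon>0$ can a $\kappa$-clique in a $\nu$-vertex graph be detected in $O(\nu^{\omega\kappa/3-\varepsilon})$ time.
- **Min-Weight Clique Hypothesis** (see [11]). For no fixed $\kappa\ge3$ and $\varepsilon>0$ can the minimum weight of a $\kappa$-clique be computed in $O(\nu^{\kappa-\varepsilon})$ time, when the edge weights are non-negative integers bounded by $\nu^{O(\kappa)}$.

Table 1 gives the bounds. Theorems 1 and 2 themselves are unconditional reductions, and the hypotheses enter only in their corollaries. All results carry over to the total weighted flow time, which differs from $\sum w_jC_j$ by a constant.

**Table 1.** Results for every fixed $s\ge5$ and $\varepsilon>0$. The algorithms allow any $p$ and any sets $R(j)$. The lower bounds hold for $p=1$ and $K_0=0$.

| Instances | Algorithm | Excluded running time | Hypothesis | Resources per job in the lower bound |
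|---|---|---|---|---|
| unit weights | $O(n^{s+3})$ | $O(n^{s-3-\varepsilon})$ | SETH | at most 2 |
| integer data at most $n^8$ | $n^{\omega s+O(1)}$ | $O(n^{2s-6-\varepsilon})$ | SETH | 1 |
| integer data at most $n^8$ | $n^{\omega s+O(1)}$ | $O(n^{\omega(s-3)-\varepsilon})$ | Clique | 1 |
| arbitrary weights | $O(n^{3s+7})$ | $O(n^{3s-9-\varepsilon})$ | Min-Weight Clique | 1 |

*Preliminaries.* Running times count arithmetic operations. All numbers in our reductions have $O(\log n)$ bits. Let $\mathcal T$ be the set of release dates, and let $G(a)=a(a+1)/2$. If $a$ unit-time jobs start at or after $t$, their total completion time is at least $ta+G(a)$. Equality holds exactly when they fill $[t,t+a)$.

**Observation 1.** *There is an optimal solution in which all replenishments occur in $\mathcal T$, and every job starts at a time $\tau+ip$ with $\tau\in\mathcal T$ and $0\le i<n$.*

To see this, move each replenishment back to the latest release date not after it, or drop it if there is none. Then start the jobs as early as possible in their given order. Accordingly, in the reductions we consider only solutions with integer times.

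## 4 An auxiliary flow problem

### 4.1 Hardness of LIST FLOW

In this subsection $[a,b]$ denotes a set of integers. A *network* has vertices $1,\dots,M$ and a set $A$ of arcs $(m,m')$ with $m<m'$. Parallel arcs are allowed. Each arc $e$ has a non-empty *list* $D_e\subseteq[-N,N]$, where $N\ge1$, and an integer *price* $\gamma_e\ge0$. Vertex 1 has a single arc, with list $\{0\}$. Every other vertex has one or two entering arcs, and at most three incident arcs.

Some disjoint pairs of arcs are declared to be *links*. A linked arc is the only arc leaving its tail, and its list is $[0,B]$, for a parameter $B\le N$. The *span* of a link is the closed interval between its two tails. Any two spans must be disjoint or nested.

The *width* of the network is the maximum, over the vertices $i$, of the number of arcs $(m,m')$ with $m\le i\le m'$.

LIST FLOW: Given a network and an integer $\Gamma_0$, are there values $f_e\in D_e$ such that flow is conserved at every vertex, the two arcs of each link have equal values, and $\sum_e\gamma_ef_e\le\Gamma_0$?

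**Lemma 1.** *Fix $k\ge1$. Each of the following reduces to LIST FLOW on a network of width at most $k+3$.*

*(a) CNF-SAT with $\nu$ variables, using no links, zero prices, $M=O^*(1)$ and $N=O^*(2^{\nu/k})$.*

*(b) CNF-SAT with $\nu$ variables, using zero prices, $M,B=O^*(1)$ and $N=O^*(2^{\nu/(2k)})$.*

*(c) For fixed positive integers $\xi$ and $c$, deciding whether a $\nu$-vertex graph with edge weights in $[0,\nu^c-1]$ has a $3k\xi$-clique of at most a given weight. Here $M=O(1)$, $B=\nu^3$, $N=O(\nu^{\xi+3})$, and the prices are below $\nu^c$. For clique detection without weights, the prices are zero.*

*The reductions take $O^*(N)$ time in (a) and (b), and $O(N)$ time in (c).*

*Proof.* We describe the networks by nondeterministic programs. A program has a stack and $q$ registers. The registers initially contain 0, and always contain integers in $[-N_0,N_0]$. The program is a fixed sequence of instructions of four kinds.

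- MIX$(X,X')$ replaces the contents of two registers by any two integers with the same sum.
- TEST$(X,D,\gamma)$ requires the content of $X$ to lie in $D$, and charges $\gamma$ times this content. We omit $\gamma$ when it is zero.
- PUSH$(X)$ requires the content of $X$ to lie in $[0,B]$, and copies it to the stack.
- POP$(X)$ requires the content of $X$ to equal the top of the stack, and removes the top.

The PUSH and POP instructions are well bracketed. A *run* is an execution that meets all the requirements.

**Claim 1.** *A program with $t$ instructions can be turned into a network of width at most $q+1$, with $M=O(q+t)$ and $N=qN_0$. Its flows that respect the lists and links correspond to the runs, and the price of a flow equals the charge of the run.*

*Proof.* Create the vertices from left to right. Each register owns one arc whose head has not been created yet. Starting from the arc of vertex 1, use $q-1$ splitting vertices to obtain $q$ arcs, all with list $\{0\}$.

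For MIX, one vertex merges the two arcs into an arc with list $[-N,N]$. The next vertex splits this arc into two arcs with list $[-N_0,N_0]$. For any other instruction, one vertex ends the arc of the register and starts a new one. The new arc has list $D$ and price $\gamma$ for TEST, and list $[0,B]$ for PUSH and POP. Link the new arcs of matching PUSH and POP instructions.

At the end, merge all arcs one by one, using lists $[-N,N]$, and end the last arc in a final vertex. Flow is conserved there because the register contents always sum to zero.

At most $q$ arcs cross the gap between consecutive vertices, and every vertex has in-degree or out-degree at most one. Hence the width is at most $q+1$. ∎

We use $q=k+2$ registers $X_1,\dots,X_k,Y,Z$. Each $X_i$ stores an *index* $x\in[0,I-1]$. Register $Y$ holds a value in $[0,B]$, and $Z$ absorbs differences. The programs use the three operations below. Let $\theta$ be the number of ADD operations in the program, and put $\Delta=(\theta+2)B$.

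- LOAD$(X_i)$ is MIX$(X_i,Z)$ followed by TEST$(X_i,\{\Delta x:0\le x<I\})$. It guesses an index.
- SET$(D,\gamma)$, for $D\subseteq[0,B]$, is MIX$(Y,Z)$ followed by TEST$(Y,D,\gamma)$.
- ADD$(X_i,h)$, for a function $h:[0,I-1]\to[0,B]$, is MIX$(X_i,Y)$ followed by TEST$(Y,[0,B])$ and TEST$(X_i,\{\Delta x-\bar h(x)-h(x):0\le x<I\})$. Here $\bar h$ is the sum of the functions used in earlier ADD operations on $X_i$ since its last LOAD.

Suppose that an ADD changes the index from $x$ to $x'$, and the content of $Y$ from $y$ to $y'$. Since the sum of the two registers is preserved,
$$\Delta(x-x')=\bar h(x)-\bar h(x')-h(x')+y'-y.$$
The right side has absolute value at most $(\theta+1)B<\Delta$. Thus $x'=x$ and $y'=y+h(x)$. In other words, ADD keeps the index and adds $h(x)$ to $Y$, and it can be executed whenever the result is at most $B$. The bound $N_0=(k+1)\Delta I$ suffices for all registers.

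(a) Split the variables into $k$ groups of size at most $\lceil\nu/k\rceil$. Let $I=2^{\lceil\nu/k\rceil}$ and $B=k$. Load an assignment of each group. For every clause, execute SET$(\{0\})$, add from each $X_i$ the indicator that its assignment satisfies the clause, and execute TEST$(Y,[1,B])$. A run exists if and only if the formula is satisfiable.

(b) Use $2k$ groups, $I=2^{\lceil\nu/(2k)\rceil}$ and $B=2k$. Load the first $k$ groups. For every clause, compute the count as in (a) and push it. Then load the other $k$ groups. For every clause in reverse order, execute SET$([0,B])$ and POP$(Y)$, add the $k$ new indicators, and execute TEST$(Y,[1,B])$. Again, a run exists if and only if the formula is satisfiable.

(c) Let the graph have vertex set $[0,\nu-1]$, no loops, and at least one edge. Let $w_d(a,b)$ be the coefficient of $\nu^d$ in the base-$\nu$ expansion of the weight of edge $ab$. Take $I=\nu^\xi$, so that an index encodes $\xi$ vertices.

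The program has three phases, each beginning by loading $X_1,\dots,X_k$. In total it guesses vertices $y_1,\dots,y_{3k\xi}$. For all $i<i'$ and $0\le d<c$, it performs a check consisting of two halves.

1. Execute SET$(\{\nu^2z:0\le z<\nu\},\nu^d)$, add $\nu y_i$ to $Y$, and execute PUSH$(Y)$.
2. Execute SET$([0,B])$ and POP$(Y)$, and add $y_{i'}$ to $Y$. Test that $Y$ equals $\nu^2w_d(a,b)+\nu a+b$ for some ordered pair $(a,b)$ of adjacent vertices.

The check succeeds exactly when $y_iy_{i'}$ is an edge and $z=w_d(y_i,y_{i'})$.

If both vertices belong to one phase, the two halves are executed consecutively in that phase. The remaining halves are ordered as follows.

- Phase 1 executes the first halves for phases $(1,3)$, and then those for phases $(1,2)$.
- Phase 2 executes the second halves for $(1,2)$ in reverse order, and then the first halves for $(2,3)$.
- Phase 3 executes the second halves for $(2,3)$, and then those for $(1,3)$, each in reverse order.

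Every POP thus matches the PUSH of its own check. The runs correspond to ordered cliques, and the charge of a run is $\nu^2$ times the weight of its clique. For detection, use zero weights and omit the charges. ∎

### 4.2 Representing arcs by replenishments

Both scheduling reductions use the following framework. Take a network of width at most $s$, and view its arcs as closed intervals. Greedy interval colouring assigns one of $s$ resources to each arc so that intersecting arcs get different resources. We set $K_0=0$ and $K_1=\dots=K_s=K$, and count replenishments of different resources separately.

Time is divided into consecutive *stages*, one for each vertex. An arc $(m,m')$ has two *events*: a *write* in stage $m$ and a *read* in stage $m'$. There are $2|A|\le3M$ events. Event $g$ has a time $T_g$ and a *window* $[T_g,T_g+L)$ inside its stage.

A replenishment structure is *proper* if, for every event $g$, it replenishes the resource of the arc exactly once in the window, and it has no other replenishments. We denote the time of this replenishment by $T_g+u_g$, and call $u_g$ the *offset*. By the colouring, a proper structure never replenishes the resource of an arc between the write and the read of that arc.

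**Observation 2.** *Suppose that a number $c_0$ has the following properties.*

*(i) Every solution has scheduling cost at least $c_0$.*

*(ii) If some window contains no replenishment of its resource, the scheduling cost is at least $c_0+4MK$.*

*(iii) Some solution with a proper structure has scheduling cost below $c_0+K$.*

*Then every optimal solution has a proper structure.*

Indeed, by (iii) the optimum is below $c_0+(2|A|+1)K\le c_0+4MK$. By (ii) an optimal solution uses every window, and by (i) it has at most $2|A|$ replenishments. Windows of the same resource are disjoint, so the structure is proper.

For $e=(m,m')$, put $\ell_e=m'-m$, $a_e=\min D_e$ and $b_e=\max D_e$. Each reduction specifies a positive integer $\sigma_e$. Let $g$ be the write of $e$. For every integer $i$ with $a_e<i\le b_e$, we release a group of jobs, called *carriers* of $e$, at time
$$T_g+\sigma_e\bigl(\min\{f\in D_e:f\ge i\}-a_e\bigr).$$
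These times will lie in the window of $g$. The carriers require the resource of $e$.

Given a proper structure, let $f_e$ be the largest element of $D_e$ with $\sigma_e(f_e-a_e)\le u_g$. Exactly $f_e-a_e$ groups are *early*, meaning that they receive the resource of $e$ at the write. The other $b_e-f_e$ groups are *late*, and receive it at the read. Define
$$\delta_m=\sum_{e\text{ leaves }m}f_e-\sum_{e\text{ enters }m}f_e,\qquad z_m=\sum_{e\text{ enters }m}b_e-\sum_{e\text{ leaves }m}a_e.$$
The early groups of the arcs leaving $m$, together with the late groups of the arcs entering $m$, number $z_m+\delta_m$. We have $|z_m|,|\delta_m|\le3N$, and
$$\sum_m\delta_m=0,\qquad \sum_m m\,\delta_m=-\sum_e\ell_ef_e.\tag{1}$$

## 5 Hardness results for weighted jobs

**Theorem 1.** *Fix an integer $k\ge1$ and a real $\alpha\ge1$, and let $s=k+3$. Suppose that $1|jrp,p_j=1,r_j|\sum w_jC_j+c_{\mathcal Q}$ with $s$ resources can be solved in $O(n^\alpha)$ time when $K_0=0$, $K_1=\dots=K_s$, and every job requires one resource. Then:*

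*(i) CNF-SAT can be solved in $O^*(2^{\alpha\nu/(2k)})$ time.*

*(ii) For every fixed multiple $\kappa$ of $3k$, a $\kappa$-clique can be detected in $O(\nu^{\alpha\kappa/(3k)+6\alpha})$ time.*

*(iii) For the same $\kappa$ and polynomially bounded non-negative integer weights, the minimum weight of a $\kappa$-clique can be computed in $O(\nu^{\alpha\kappa/(3k)+6\alpha}\log\nu)$ time.*

*For (i) and (ii), the algorithm is needed only for integer data bounded by $n^8$.*

*Proof.* We reduce LIST FLOW of width at most $s$ to the scheduling problem. First we build a *core instance*, which enforces flow conservation. Then we add light jobs for the links and adjust the weights for the prices. Let
$$\Lambda=2B+600M^3,\qquad L=3N\Lambda,\qquad K=256M^2L^2,\qquad P_m=8Lm.$$

Stage $m$ is $[P_m,P_{m+1})$. Its at most three events get the times $P_m$, $P_m+L$ and $P_m+2L$, in this order. If $m=1$ or $m$ is the tail of a linked arc, the *first* event is the write of the only leaving arc. In every other stage the first event is a read. For an event $g$ of arc $e$, write $\ell_g=\ell_e$.

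The core has three kinds of jobs.

- The carriers have weight 1. Each group consists of $\Lambda$ jobs, and $\sigma_e=1$.
- Each event $g$ has one *trigger* job, released at $T_g$ and requiring the resource of the event. Its weight is $1+\mu_g$. Here $\mu_g=8L\Lambda\ell_g-6L$ if $g$ is first in its stage, and $\mu_g=8L\Lambda\ell_g$ otherwise.
- Stage $m$ has $6L-\Lambda z_m-\deg(m)$ *fillers* of weight 1. They are released at $P_m$ and require the resource of the first event. Their number is at least $5L-3\ge3L$.

Let $C_g$ be the completion time of the trigger of $g$. The scheduling cost is $\sum_jC_j+\sum_g\mu_gC_g$.

**Claim 2.** *There is an efficiently computable integer $V$ such that every solution of the core costs at least $V$. A solution costs exactly $V$ if and only if it has the following properties.*

1. *Its structure is proper, and $f$ is conserved at every vertex.*
2. *The write of each arc $e$ has offset $f_e-a_e$, and every read has offset 0.*
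3. *The trigger of each event $g$ starts at $T_g+u_g$.*
4. *The machine is busy exactly in the blocks $[P_m+v_m,P_m+v_m+6L)$, where $v_m$ is the offset of the first event of stage $m$.*

*Every conserved flow with $f_e\in D_e$ arises from such a solution.*

*Proof.* Fix a proper structure. Exactly $6L+\Lambda\delta_m$ jobs become ready in stage $m$, and none of them does so before $P_m+v_m$. The cost is therefore at least
$$2|A|K+\sum_g\mu_g(T_g+u_g+1)+\sum_m\Bigl[(P_m+v_m)(6L+\Lambda\delta_m)+G(6L+\Lambda\delta_m)\Bigr].\tag{2}$$

This bound is attainable. Start each trigger at its replenishment, and use fillers in the other slots of $[P_m+v_m,P_m+3L)$. By time $P_m+3L$ all jobs of the stage are ready, and we process the rest without idle time. They finish before $P_{m+1}$, because $v_m<L$ and $|\Lambda\delta_m|\le L$.

We apply Observation 2 with $c_0=\sum_g\mu_g(T_g+1)$. Property (i) is clear. Missing a window delays a trigger by at least $L$, which adds at least
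$$\mu_gL\ge2\Lambda L^2\ge1200M^3L^2\ge4MK.$$
This gives (ii). With all offsets zero, the above schedule ends by $16LM$, so $\sum_jC_j<K$. This gives (iii). Hence all optimal solutions have proper structures.

Let $\bar u_g=f_e-a_e$ if $g$ is the write of $e$, and let $\bar u_g=0$ if $g$ is a read. Then $u_g\ge\bar u_g$. Expanding (2) and using (1) gives
$$V+8L\Lambda\sum_g\ell_g(u_g-\bar u_g)+\sum_m\Bigl(\Lambda v_m\delta_m+\tfrac12\Lambda^2\delta_m^2\Bigr),\tag{3}$$
where
$$V=2|A|K+c_0+\sum_m\bigl[6LP_m+G(6L)\bigr]-8L\Lambda\sum_e\ell_ea_e.$$

If $g$ is first in stage $m$, then $v_m=u_g$ and $0\le\bar u_g\le B$, by the choice of the first events. Consequently,
$$\Lambda v_m\delta_m\ge-\Lambda B|\delta_m|-L(u_g-\bar u_g).$$
Since $\delta_m$ is an integer, (3) is at least
$$V+7L\sum_g(u_g-\bar u_g)+\Lambda\Bigl(\frac\Lambda2-B\Bigr)\sum_m|\delta_m|.$$
As $\Lambda>2B$, the value (3) is at least $V$, with equality exactly when $u=\bar u$ and $\delta=0$. In that case, attaining (2) is equivalent to properties 3 and 4. Finally, a given conserved flow is obtained by choosing the offsets as in property 2. ∎

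Call a core solution of cost $V$ *tight*. In a tight solution, $v_m=f_e$ whenever $e$ is a linked arc with tail $m$.

For each link $\pi$ with span $[m,m']$, we now add *link jobs*. They are released at $P_m$ and require the resource of the arc leaving $m$. Let $\mathcal J_\pi$ consist of the jobs of $\pi$ and of all links nested in $\pi$. We choose the numbers of jobs, from the innermost links outwards, so that
$$|\mathcal J_\pi|=2L(m'-m).$$
This is possible because the maximal spans nested in $[m,m']$ are disjoint subintervals of $[m+1,m'-1]$.

**Claim 3.** *Fix a tight solution of the core. Over all ways of scheduling the link jobs in its idle slots, the minimum of $\sum_{j\in\mathcal J_\pi}C_j$ is*
$$c_\pi+\psi_\pi(v)+3L\,|v_m-v_{m'}|.$$
*Here $c_\pi$ does not depend on the tight solution, and*
$$\psi_\pi(v)=8L(m'-m)v_m+3L(v_m+v_{m'})-6L\sum_{i=m}^{m'}v_i.$$
*One schedule attains these minima for all links simultaneously.*

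*Proof.* No job of $\mathcal J_\pi$ is ready before $P_m+v_m$. So the best possible slots are the first $2L(m'-m)$ idle slots from that time on. Call this set $\Sigma_\pi$, and put $\hat v=\max(v_m,v_{m'})$. The union of $\Sigma_\pi$ and the blocks $m,\dots,m'$ is
$$[P_m+v_m,\;P_{m'}+v_m)\;\cup\;[P_{m'}+\hat v,\;P_{m'}+\hat v+6L).\tag{4}$$

To verify this, first suppose $v_{m'}\ge v_m$. Then the first interval consists of the blocks $m,\dots,m'-1$ and $2L(m'-m)$ idle slots, and the second interval is block $m'$. If $v_{m'}<v_m$, then (4) is a single interval. It consists of the blocks $m,\dots,m'$ and again $2L(m'-m)$ idle slots.

Sum the completion times of the slots in (4), and subtract those of the blocks. The result is a constant plus
$$8L(m'-m)v_m+6L\hat v-6L\sum_{i=m}^{m'}v_i.$$
The identity $2\hat v=v_m+v_{m'}+|v_m-v_{m'}|$ gives the stated expression.

By (4), the set $\Sigma_\pi$ lies in $[P_m,P_{m'+1})$ and contains every idle slot of $[P_{m+1},P_{m'})$. Thus disjoint spans give disjoint sets, and nested spans give nested sets. Working outwards, place the jobs of $\pi$ in the slots of $\Sigma_\pi$ not used by the links nested in $\pi$. These jobs are ready at $P_m+v_m$, so the schedule is feasible. It attains all the minima. ∎

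It remains to choose the final weights. Let $\Gamma=\sum_e\gamma_e$ and $\lambda=\Gamma+1$. We may assume $|\Gamma_0|\le N\Gamma$. A link job gets weight $\lambda$ times the number of sets $\mathcal J_\pi$ containing it. Define integers $\eta_g$ by the following identity of linear forms in the offsets:
$$\sum_g\eta_gu_g=\sum_e\gamma_e\,u_{\mathrm{write}(e)}-\lambda\sum_\pi\psi_\pi(v).$$
Multiply all core weights and ordering costs by an integer $H$, and then add $\eta_g$ to the weight of the trigger of $g$.

If the restriction of a solution to the core has cost $c$, its cost in the full instance is $Hc+\Phi$, where
$$\Phi=\sum_g\eta_gC_g+\lambda\sum_\pi\sum_{j\in\mathcal J_\pi}C_j.$$
By Claims 2 and 3, the best extension of a tight solution has
$$\Phi=\Phi_0+\sum_e\gamma_ef_e+3L\lambda\sum_{\text{links }\{e,e'\}}|f_e-f_{e'}|,\tag{5}$$
where $\Phi_0$ is an efficiently computable constant. Put $\bar\eta=\max_g|\eta_g|$, and set
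$$H=\bar\eta(|V|+1)+|\Phi_0|+|\Gamma_0|+1,\qquad \mathcal O=HV+\Phi_0+\Gamma_0.$$
All weights are positive, since $H>\bar\eta$.

We show that the optimum is at most $\mathcal O$ if and only if the answer to LIST FLOW is yes. A flow as required gives a solution of cost at most $\mathcal O$, by Claim 2 and (5).

Conversely, take a solution of cost at most $\mathcal O$. We have $\Phi\ge-\bar\eta c$. If $c\ge V+1$, the cost would be at least $(H-\bar\eta)(V+1)>\mathcal O$. So the restriction to the core is tight. By (5), a violated link would give
$$\Phi-\Phi_0\ge3L\lambda-N\Gamma>N\Gamma\ge\Gamma_0,$$
which is impossible. Thus $f$ respects all links, and its price is at most $\Gamma_0$.

The core has $6LM$ jobs, and there are at most $2LM$ link jobs. Hence $n=\Theta(LM)=\Theta(MN(B+M^3))$, and the construction takes $O(n)$ operations. The core weights and $K$ are $O(n^2)$, and $|V|=O(n^3)$. Also $\bar\eta=O(\lambda n^2)$ and $|\Phi_0|=O(\lambda n^4)$. Therefore $H=O(\lambda n^5)$, and all data are $O(\lambda n^7)$. For zero prices and large $n$, they are at most $n^8$.

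Lemma 1(b) now gives $n=O^*(2^{\nu/(2k)})$, which proves (i). Lemma 1(c) with $\xi=\kappa/(3k)$ gives $n=O(\nu^{\xi+6})$. This proves (ii), and binary search on the weight proves (iii). ∎

**Corollary 1.** *Fix $s\ge4$ and $\varepsilon>0$. For the instances of Theorem 1, running time $O(n^{3s-9-\varepsilon})$ contradicts the Min-Weight Clique Hypothesis. Even for integer data bounded by $n^8$, running time $O(n^{\omega(s-3)-\varepsilon})$ contradicts the Clique Hypothesis, and $O(n^{2s-6-\varepsilon})$ contradicts SETH.*

*Proof.* We may assume $\varepsilon\le1$. For $\alpha=3k-\varepsilon$ and $\kappa=3k\xi$, the exponent in (iii) is $\kappa-\varepsilon\xi+6\alpha$. This is below $\kappa-1$ for large $\xi$. For $\alpha=\omega k-\varepsilon$, the exponent in (ii) is likewise below $\omega\kappa/3-1$. For $\alpha=2k-\varepsilon$, apply (i). ∎

## 6 Hardness result for unit weights

Without weights, we replace each trigger by a batch of jobs. A second required resource keeps the carriers from being processed directly after the batch of their write.

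**Theorem 2.** *Fix an integer $k\ge1$ and a real $\alpha\ge1$, and let $s=k+3$. Suppose that $1|jrp,p_j=1,r_j|\sum C_j+c_{\mathcal Q}$ with $s$ resources can be solved in $O(n^\alpha)$ time when $K_0=0$, $K_1=\dots=K_s$, and every job requires at most two resources. Then CNF-SAT can be solved in $O^*(2^{\alpha\nu/k})$ time.*

*Proof.* Take the network of Lemma 1(a). In the framework of Section 4.2, let
$$L=200M^3N,\qquad K=50M^2NL,\qquad P_m=8Lm,\qquad \sigma_e=8\ell_e.$$
Stage $m$ is $[P_m-4L,P_m+4L)$. Its at most two writes have times $P_m-4L$ and $P_m-2L$, and all its reads have time $P_m$. We write $T_e$ and $u_e$ for the time and the offset of the write of $e$. The jobs are as follows.

- Each arc $e$ has a *write batch* of $L$ jobs, released at $T_e$ and requiring the resource of $e$.
- Each vertex $m\ge2$ has a *read batch* of $2L-z_m\ge L$ jobs, released at $P_m$. They require the resources of the one or two arcs entering $m$.
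- Each carrier group is a single job. The carriers of $e=(m,m')$ require the resource of $e$, and also the resource of one fixed arc entering $m$. The arc leaving vertex 1 has no carriers.

Let $c_0$ be the total completion time of the batches if each is processed without idle time from its release date. Property (i) of Observation 2 is clear. Missing a window delays a batch of at least $L$ jobs by at least $L$. This costs at least $L^2=4MK$, which gives (ii).

Now fix a proper structure. An early carrier of an arc leaving $m$ gets its second resource at a read of stage $m$. A late carrier of an arc entering $m$ also becomes ready at a read of stage $m$. Together with the read batch, these are $2L+\delta_m$ jobs, none of which is ready before $P_m$. The cost is therefore at least
$$2|A|K+\sum_e\bigl[L(T_e+u_e)+G(L)\bigr]+\sum_{m\ge2}\bigl[P_m(2L+\delta_m)+G(2L+\delta_m)\bigr].\tag{6}$$
If all reads have offset zero, this bound is attained. Indeed, each write batch fits in $[T_e,T_e+2L)$, and the other jobs of stage $m$ fit in $[P_m,P_m+3L)$.

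For (iii), take all offsets zero, and process each read batch before the carriers of its stage. The batches contribute exactly $c_0$. There are at most $3MN$ carriers, and each completes by $16LM$. They contribute at most $48M^2NL<K$. By Observation 2, every optimal solution has a proper structure.

Using (1) and $\delta_1=0$, we can write (6) as
$$V'+L\sum_e\bigl(u_e-8\ell_e(f_e-a_e)\bigr)+\frac12\sum_m\delta_m^2,$$
where $V'$ is an efficiently computable constant. Every summand is non-negative by the definition of $f_e$. So if the optimum is $V'$, then $f$ is conserved. Conversely, a conserved flow yields cost $V'$, by taking $u_e=8\ell_e(f_e-a_e)$ and zero read offsets.

The instance has $n=O(M^4N)=O^*(2^{\nu/k})$ jobs, which proves the theorem. ∎

**Corollary 2.** *Under SETH, for no fixed $s\ge5$ and $\varepsilon>0$ can the instances of Theorem 2 be solved in $O(n^{s-3-\varepsilon})$ time.*

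## 7 Polynomial time algorithms

In this section $p$, the sets $R(j)$ and the non-negative ordering costs are arbitrary. Let
$$\Theta=\{-p\}\cup\{\tau+ip:\tau\in\mathcal T,\ 0\le i\le n\}.$$
A vector $\beta\in(\mathcal T\cup\{-\infty\})^s$ records the last replenishment of each resource. It *covers* job $j$ if $\beta_i\ge r_j$ for all $R_i\in R(j)$.

**Theorem 3.** *The problem $1|jrp,s=const,p_j=p,r_j|\sum w_jC_j+c_{\mathcal Q}$ can be solved in $O(n^{3s+7})$ time. If all data are integers bounded by $U$, it can also be solved in $\tilde O(U^2n^{\omega s+8})$ time, where $\tilde O$ hides polylogarithmic factors.*

*Proof.* Number the jobs so that $w_1\ge\dots\ge w_n$. A *configuration* is a pair $x=(t^x,\beta^x)$ with $t^x\in\Theta$ and $\beta^x_i\le t^x$ for all $i$. It covers the jobs covered by $\beta^x$. There are $O(n^{s+2})$ configurations. Let $x_0=(-p,(-\infty,\dots,-\infty))$, and let $J(x,y)$ be the set of jobs covered by $y$ but not by $x$.

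A pair $(x,y)$ is a *step* if $t^y\ge t^x+p$ and, for every $i$, either $\beta^y_i=\beta^x_i$ or $\beta^y_i>t^x$. The step replenishes $R_i$ at time $\beta^y_i$ for each changed coordinate $i$. Its cost is the sum of the corresponding $K_i$, plus $K_0$ for each distinct time used.

**Algorithm.**

1. Let $F_0(x,y)$ be the cost of the step $(x,y)$, or $\infty$ if this pair is not a step.
2. For $j=1,\dots,n$ and all $x,y$, let $F_j(x,y)=F_{j-1}(x,y)$ if $j\notin J(x,y)$. Otherwise let
$$F_j(x,y)=\min_{z\text{ covers }j}\bigl\{F_{j-1}(x,z)+w_j(t^z+p)+F_{j-1}(z,y)\bigr\}.$$
3. Return the minimum of $F_n(x_0,y)$ over all $y$ that cover every job.

**Claim 4.** *Every finite value considered in step 3 is the cost of a feasible solution.*

*Proof.* We show by induction that a finite $F_j(x,y)$ is the cost of a sequence of steps from $x$ to $y$ with the following property. The jobs of $J(x,y)\cap\{1,\dots,j\}$ are assigned bijectively to its inner configurations, and each job is covered by, and starts at the time of, its configuration. The cost includes the weighted completion times of these jobs.

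This holds for $j=0$. The vector $\beta$ never decreases along steps. So if $F_{j-1}(x,z)$ and $F_{j-1}(z,y)$ are finite, then $J(x,y)$ is the disjoint union of $J(x,z)$ and $J(z,y)$. Concatenating the two sequences and assigning $j$ to $z$ proves the induction step.

For a value in step 3, all jobs are assigned, their starting times are at least $p$ apart, and each job is ready when it starts. Different steps replenish at different times, so their costs add up to $c_{\mathcal Q}$. ∎

**Claim 5.** *The returned value is at most the optimum.*

*Proof.* Take an optimal solution as in Observation 1, and fix its replenishments and its starting times $t_1<\dots<t_n$. Among the optimal job sequences for these times, choose the lexicographically smallest. When a job $j'$ starts, every ready job $j<j'$ has already been processed. Otherwise, exchanging the two jobs would be feasible, would not increase the cost, and would give a smaller sequence.

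For $1\le a\le n$, let $x_a$ consist of $t_a$ and the last replenishment times up to $t_a$. Let $x_{n+1}=(t_n+p,\beta^{x_n})$. Consecutive members of $x_0,\dots,x_{n+1}$ form steps, of total cost at most $c_{\mathcal Q}$.

Regard positions $0$ and $n+1$ as holding jobs of index $\infty$. Call a pair of positions $a<b$ a *$j$-segment* if the jobs at $a$ and $b$ have index above $j$, and all jobs between them have index at most $j$. By the exchange property, $x_a$ then covers a job of index at most $j$ exactly when that job precedes position $a$. The same holds for $x_b$. Hence, for $j\ge1$, we have $j\in J(x_a,x_b)$ exactly when job $j$ lies between $a$ and $b$.

We show by induction that, for every $j$-segment, $F_j(x_a,x_b)$ is at most the cost of the steps and jobs between its ends. A 0-segment is a single step. If job $j$ is not inside a $j$-segment, the pair is also a $(j-1)$-segment. If it is inside, at position $c$, then $(a,c)$ and $(c,b)$ are $(j-1)$-segments, and $z=x_c$ is allowed in the recurrence. Applying this to the $n$-segment $(0,n+1)$ proves the claim. ∎

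An optimal solution is recovered by tracing back the recurrence. Each of the $n$ rounds is one $(\min,+)$ product of matrices of order $O(n^{s+2})$, which gives the time $O(n^{3s+7})$.

For integer data bounded by $U$, all finite entries are $O(n^2U^2)$. The $(\min,+)$ product of two matrices of order $d$ with entries in $\{0,\dots,W,\infty\}$ can be computed in $\tilde O(Wd^{\omega+\varepsilon})$ time for every $\varepsilon>0$ [2]. Since $2\omega+3<8$, the total time is $\tilde O(U^2n^{\omega s+8})$. ∎

For unit weights, a leaner form of the forward dynamic program of [8] suffices.

**Theorem 4.** *The problem $1|jrp,s=const,p_j=p,r_j|\sum C_j+c_{\mathcal Q}$ can be solved in $O(n^{s+3})$ time.*

*Proof.* Fix a replenishment structure. In any schedule, the $a$-th starting time is at least the $a$-th smallest ready time, and at least $p$ after the previous starting time. It is therefore optimal to process the jobs as early as possible, in the order in which they become ready.

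Scan $\mathcal T$ in increasing order. A state is a pair $(\beta,t)$, where $t\in\Theta$ is the time at which the jobs covered by $\beta$ are finished. Initially all $\beta_i=-\infty$ and $t=-p$. For each state we keep only the least cost.

At $\tau\in\mathcal T$, try all $2^s$ sets of resources to replenish. If this covers $d\ge1$ further jobs, let $t'=\max(t,\tau)$ and replace $t$ by $t'+dp$. The transition costs $dt'+pG(d)$ plus the ordering cost. If no further job is covered, keep $t$ and pay only the ordering cost. The optimum is the least cost of a final state that covers all jobs.

The number of jobs covered by each $\beta$ can be tabulated in $O(n^{s+1})$ time. There are at most $n$ layers, each with $O(n^{s+2})$ states. ∎

## 8 Conclusions

For jobs of equal length, joint replenishment with total weighted completion time is polynomially solvable for every fixed number of resources. Under the stated hypotheses, the leading terms $s$, $\omega s$ and $3s$ in the exponents of our algorithms cannot be improved. SETH alone already separates unit weights from polynomially bounded weights when $s\ge10$.

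Several questions remain. We have not determined the additive constants, so the exact exponents are open, notably for one resource. Does the lower bound for unit weights hold when every job requires only one resource? What is the correct exponent for the maximum flow time objective?
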